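# The Güler-type acceleration for multi-block proximal gradient and linearized ADMM in a fixed cyclic order: one shuffle suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex problems with $m$ linearly coupled blocks, methods that sample a new block at every step need about $\sqrt m$ times fewer block updates than deterministic methods in the worst case. We show that a Gauss–Seidel method obtains this gain, up to a factor $\log m$, with one cyclic order that is drawn at the start and never changed. The order is an arithmetic progression with a random stride, so the whole run uses about $\log_2 m$ random bits. The method relies on a Güler-type extrapolation that couples the blocks through a circulant metric. After $N$ sweeps, the resulting block proximal gradient method has error $O(\log^2 m/N^2)$. The resulting linearized alternating direction method of multipliers has error $O(1/N^2+\log m/N)$. We also determine, up to a factor $O(1+\log K)$, what any method can achieve if its update order comes from a list of $K\le m$ sequences: for linear constraints the optimal error is of order $\sqrt{m/K}/N$. For $K\le m^{1-\delta}$ the bounds match up to a constant depending only on $\delta$.

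**Keywords:** Güler-type acceleration; Multi-block ADMM; Cyclic coordinate descent; Single shuffle; Lower complexity bound

**AMS subject classifications:** 90C25; 90C60; 68W20

## 1 Introduction

Güler's acceleration [2] of the proximal point algorithm uses a negative squared term that the usual analysis of Nesterov's method discards. Zhou, Hou, Cai and Sun [1] turned such terms into extrapolation steps for the proximal gradient method (PGM), the linearized augmented Lagrangian method and the linearized alternating direction method of multipliers (L-ADMM). Their problems have one or two blocks, and their overall rates have the same order as earlier ones such as [4]. We show that for many blocks, an extrapolation of this kind improves the order of complexity of Gauss–Seidel methods.

Consider
$$\min_x\ F(x):=G(x)+h(Ax),\qquad G(x):=\sum_{i=1}^m\big(f_i(x_i)+g_i(x_i)\big),\qquad Ax:=\sum_{i=1}^mA_ix_i. \tag{1.1}$$
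Here $m\ge2$, each $f_i$ is convex with $L_i$-Lipschitz gradient, and $g_i$ and $h$ are proper, closed and convex. Block PGM concerns the case where $h$ has an $L$-Lipschitz gradient, as in the Lasso and $\ell_1$ regularized logistic regression. L-ADMM concerns the case where $h$ is the indicator of a point:
$$\min_x\ G(x)\quad\text{s.t.}\quad A_1x_1+\dots+A_mx_m=b. \tag{1.2}$$
For a starting point $x^0$ and a solution $x^*$, put
$$\Lambda=\sum_iL_i\|x_i^0-x_i^*\|^2,\qquad D^2=\sum_i\|A_i(x_i^0-x_i^*)\|^2 .$$
For (1.2) we measure the error, as in [1], by
$$\mathcal E_\rho(x)=G(x)-G(x^*)+\rho\|Ax-b\|.$$
A *sweep* consists of $m$ block updates.

The plain cyclic methods behave badly. The direct extension of ADMM to three blocks can diverge [5]. Cyclic coordinate descent can be slower than its randomized version by a factor of order $m^2$, on a matrix that is invariant under reordering [9]. Convergent deterministic variants of ADMM [6, 7, 8] and accelerated cyclic methods [10] are known. However, no deterministic method improves on the orders $mLD^2/N^2$ and $\sqrt m\,\rho D/N$. This is the block version of a theorem of Woodworth and Srebro [18], and is included in Theorem 6.1.

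Independent sampling of the blocks removes the factors $m$ and $\sqrt m$ [11, 12, 13, 14]. Drawing a new permutation in each sweep has also been studied [15, 16]. For a single reordering, Oswald and Zhou [17] improved a logarithmic factor in the rate of relaxation methods for linear systems, but their bound still involves the norm of the whole matrix. To our knowledge, no method with one fixed cyclic order was known to come within a polylogarithmic factor of independent sampling.

Our contributions are the following.

- We give a Güler-type scheme that visits the blocks in the order $r,2r,3r,\dots$ modulo a prime, where the stride $r$ is drawn once. Its number of sweeps is within a factor $O(\log m)$ of the best possible for any randomized method (Theorems 4.1, 5.1 and 6.1). No strong convexity, rank condition or bounded domain is needed.
- We quantify how much randomness is needed. A choice among $K\le m$ orders reduces the number of sweeps by the factor $\sqrt K$, up to a factor $O(1+\log K)$, and no method gains more (Corollary 6.1).

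**Table 1.** Orders of the expected error after $N$ sweeps, for $f_i=0$. Terms involving the initial gap are omitted in the second row.

| Update order | Smooth $h$ | Problem (1.2) |
|---|---|---|
| Deterministic, best possible | $mLD^2/N^2$ | $\sqrt m\,\rho D/N$ |
| New random block at each step [12, 13, 14] | $LD^2/N^2$ | $\rho D/N$ |
| **One random stride** | $\log^2 m\cdot LD^2/N^2$ | $\log m\cdot\rho D/N$ |
| **One of $K\le m^{1-\delta}$ orders, best possible** | $(m/K)LD^2/N^2$ | $\sqrt{m/K}\,\rho D/N$ |

The mechanism is simple. During a sweep, the blocks have accumulated different weights, and the imbalance is a sawtooth along the cycle. Its Euclidean norm causes the factor $\sqrt m$. But a sawtooth is concentrated on low frequencies, and a change of stride permutes the frequencies. On average over the strides, the fixed vector $(A_i(x_i^0-x_i^*))_i$ has only a small part of its energy at each nonzero frequency. We can therefore afford a metric that is very large on the low frequencies.

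Several ingredients are borrowed. We keep the negative terms in a quadratic estimate function, in the tradition of [2, 3]. The linearization of $f_i$ is that of [21, 4, 1]. The treatment of smooth $h$ uses the Lyapunov function of the optimized gradient method [19, 20]. Random progressions are a classical source of pairwise independence [22], and our logarithm has the same origin as that of triangular truncation [23]. The lower bounds adapt the phases and hidden directions of [18].

Section 2 contains two lemmas and Section 3 the general scheme. Sections 4 and 5 treat PGM and L-ADMM. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Notation and Preliminaries

Let $p$ be the least prime with $p\ge m$, so that $p<2m$. We add $p-m$ empty blocks, for which $A_ix_i=0$ and no subproblem has to be solved, and index the blocks by $\mathbb Z_p$. For $k\in\mathbb Z_p$, $|k|$ denotes the distance from $k$ to the multiples of $p$. The coordinate vectors of $\mathbb R^p$ are $\mathbf e_l$, and $\mathbf 1$ is their sum. The conjugate of $h$ is $h^*$.

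For a family $v=(v_l)_{l\in\mathbb Z_p}$ of vectors or scalars, let $\tilde v_k=p^{-1/2}\sum_le^{-2\pi \mathrm ikl/p}v_l$. Given weights $w_k=w_{-k}>0$ and $d\in\mathbb R^p$, define
$$\|v\|_w^2=\sum_kw_k\|\tilde v_k\|^2,\qquad |d|_*^2=\sum_k\frac{|\tilde d_k|^2}{w_k},\qquad d\cdot v=\sum_ld_lv_l .$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\|d\cdot v\|\le|d|_*\|v\|_w. \tag{2.1}$$
A *stride* is a nonzero element of $\mathbb Z_p$. For a list $\mathcal R$ of $K$ strides, put
$$\Gamma=\frac1{pw_0}+\sum_{k\ne0}\frac{p}{4|k|^2w_k},\qquad W=\max_{k\in\mathbb Z_p}\frac1K\sum_{r\in\mathcal R}w_{rk},\qquad \chi=\Gamma W .$$
Our rates depend on the number of blocks only through $\chi$.

**Lemma 2.1.**

(i) *For every family $(\Delta_i)_{i\in\mathbb Z_p}$, the average of $\|(\Delta_{rl})_l\|_w^2$ over $r\in\mathcal R$ is at most $W\sum_i\|\Delta_i\|^2$.*

(ii) *For any $K$ distinct strides, the weights $w_0=1/K$ and $w_k=1/\min\{|k|,K\}$, $k\neq0$, give $\chi\le\frac pK(2+\ln K)^2$. In particular, the list of all strides gives $\chi\le2(3+\ln m)^2$.*

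(iii) *If $0<\delta<1$ and $K\le p^{1-\delta}$, there are weights and a list of $K$ strides with $\chi\le 52\,\delta^{-3}p/K$.*

*Proof.* (i) If $v_l=\Delta_{rl}$, then $\tilde v_{rk}=\tilde\Delta_k$. Hence $\|v\|_w^2=\sum_kw_{rk}\|\tilde\Delta_k\|^2$. Average over $r$ and apply Parseval's identity.

(ii) Let $H_K=\sum_{i\le K}1/i\le1+\ln K$. For $k\ne0$ the residues $rk$ are distinct and nonzero. For $i\le K$, the $i$-th largest weight of a nonzero residue is at most $2/i$. Thus $W\le2H_K/K$. Also
$$\Gamma\le \frac Kp+\frac p2\sum_{k\ge1}\frac{\min\{k,K\}}{k^2}\le1+\frac p2(H_K+1)\le\frac p2(H_K+2).$$
So $\chi\le\frac pK(H_K+1)^2$.

(iii) Take $w_0=1/K$ and $w_k=|k|^{\delta/2-1}$ for $k\ne0$. Then $\Gamma\le1+\frac p2(1+2/\delta)\le2p/\delta$. Draw the $K$ strides independently and uniformly. For $k\neq0$ we have $0<w_{rk}\le1$ and
$$\mathbb E\,w_{rk}\le\frac2{p-1}\sum_{1\le i\le p/2}i^{\delta/2-1}\le\frac8\delta\,p^{\delta/2-1}.$$
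With $\theta=\frac\delta2\ln p$, convexity gives $\mathbb E\,e^{\theta w_{rk}}\le1+e^\theta\,\mathbb E\,w_{rk}\le e^{8/(\delta K)}$. Therefore
$$\mathbb E\sum_{k\ne0}\exp\Big(\theta\sum_{r\in\mathcal R}w_{rk}\Big)\le pe^{8/\delta}.$$
Some list thus has $\sum_rw_{rk}\le(\ln p+8/\delta)/\theta\le26/\delta^2$ for every $k\ne0$. For this list $W\le26/(\delta^2K)$. ∎

Next we fix the weights of the iterations. For $N\ge2$ sweeps, let $n=Np$ and $J=n-p+1>(N-1)p$. For integers $j\le n$, define
$$T_j=\big(\min\{\max\{j,0\},J\}\big)^2,\qquad a_j=T_j-T_{j-p},\qquad \alpha_j=a_j/p .$$
Let $t^j\in\mathbb R^p$ have the entry $T_i$ in position $i\bmod p$, for $j-p<i\le j$. Let $s_j$ be the mean of its entries. Then
$$t^0=0,\qquad t^j=t^{j-1}+a_j\mathbf e_{j\bmod p},\qquad s_j=s_{j-1}+\alpha_j,\qquad t^n=J^2\mathbf 1 .$$
Moreover, $a_0=0$ and $a_j>0$ for $1\le j\le n$.

**Lemma 2.2.** *Let $1\le j\le n$.*

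(i) *$a_j^2\le4p^2s_j$ and $s_j\le T_j\le J^2$.*

(ii) *For $k\ne0$, both $|\tilde t^{\,j-1}_k|$ and $|\tilde t^{\,j}_k|$ are at most $a_j\sqrt p/(2|k|)$.*

(iii) *If $|\tilde d_0|\le a/\sqrt p$ and $|\tilde d_k|\le a\sqrt p/(2|k|)$ for $k\ne0$, then $|d|_*^2\le\Gamma a^2$. This applies to $d=a\mathbf e_l$ and $d=(a/p)\mathbf 1$.*

*Proof.* (i) Sum $T_i-T_{i-1}\le2\sqrt{T_i}$ over $j-p<i\le j$ and use the Cauchy–Schwarz inequality. The second claim follows from the monotonicity of $T_i$.

(ii) For $t=t^{j-1}$ or $t=t^j$, the entries are nondecreasing around the cycle except for one drop, of size at most $a_j$. Hence $\sum_l|t_l-t_{l-1}|\le2a_j$, and so $|1-e^{-2\pi \mathrm ik/p}|\,|\tilde t_k|\le2a_j/\sqrt p$. The first factor equals $2\sin(\pi|k|/p)\ge4|k|/p$.

(iii) The first claim is the definition of $\Gamma$. For $a\mathbf e_l$, every Fourier coefficient has modulus $a/\sqrt p$, and $|k|\le p/2$. For $(a/p)\mathbf 1$, the only nonzero coefficient is $\tilde d_0=a/\sqrt p$. ∎

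## 3 The Güler-type accelerated cyclic scheme

Algorithm 1 maintains a quadratic function $\Psi(v,z)$. The variable $v_l$ stands for $A_lx_l^*$, and $z$ stands for a multiplier. We assume that the subproblems (3.2) have minimizers, which is automatic when $L_l>0$.

---

**Algorithm 1** (Güler-type accelerated cyclic scheme)

**Require:** $x^0$, $N\ge2$, strides $\mathcal R$, weights $w$, and parameters $\omega>0$, $\sigma_0\ge0$, $\mu\ge0$. Put $\sigma_j=\sigma_0+\mu s_j$.

Draw $r$ uniformly from $\mathcal R$, and rename block $rl$ as block $l$. Set $x=x_{ag}=x^0$, $v^0_l=A_lx_l^0$ and
$$\Psi(v,z)=\Psi_0(v,z):=\tfrac\omega2\|v-v^0\|_w^2+\tfrac{\sigma_0}2\|z\|^2 .$$

**For** $j=1,\dots,n$, with $l=j\bmod p$:

1. *Multiplier step.* Let $(\check v,\check z)$ minimize $\Psi$, and put $\check u=\mathbf 1\cdot\check v$. Using rule (4.1) or (5.1), compute $y^j,z^j$ such that
$$\alpha_j(y^j-\check u)+\sigma_{j-1}(z^j-\check z)=0. \tag{3.1}$$
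Add $\Phi_j(\mathbf 1\cdot v,z)$ to $\Psi$, where
$$\Phi_j(u,z)=\alpha_j\langle u-y^j,z^j-z\rangle+\tfrac{\mu\alpha_j}2\|z^j-z\|^2 .$$

2. *Extrapolation.* Let $(\hat v,\hat z)$ minimize $\Psi$.

3. *Block step.* Put $\theta_j=a_j/T_j$, $\lambda_j=a_j/\sigma_j$ and $x_{md}=(1-\theta_j)x_{ag,l}+\theta_jx_l$. Compute
$$x^j\in\arg\min_\xi\ \langle\nabla f_l(x_{md})+A_l^\top\hat z,\xi\rangle+g_l(\xi)+\frac{\lambda_j}2\|A_l\xi-\hat v_l\|^2+\frac{2p^2L_l}{a_j}\|\xi-x_l\|^2. \tag{3.2}$$
Set $x_{ag,l}\leftarrow(1-\theta_j)x_{ag,l}+\theta_jx^j$ and $x_l\leftarrow x^j$.

4. Put $q^j=\hat z+\lambda_j(A_lx^j-\hat v_l)$. Subtract $a_j\langle z-q^j,A_lx^j-v_l\rangle$ from $\Psi$.

**Ensure:** $x_{ag}$.

---

Note that (3.2) is an ordinary L-ADMM subproblem. As in [1], its penalty center and multiplier are extrapolated points. The difference is that $\hat v_l$ now depends on the past steps of all blocks, because $\|\cdot\|_w$ is not block diagonal.

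The analysis uses two conditions, which are verified in Sections 4 and 5:
$$3\Gamma a_j^2\le\omega\sigma_j\qquad(0\le j\le n), \tag{3.3}$$
$$\sum_{j=1}^n\Phi_j(u,z)\le J^2\big(h(u)+h^*(z)-\langle z,u\rangle\big)\qquad\text{for all }u,z. \tag{3.4}$$

**Lemma 3.1.** *Under (3.3), $\Psi$ is nonnegative at every stage of Algorithm 1. In particular, it always has a minimizer.*

*Proof.* We use induction, starting from $\Psi_0\ge0$. A nonnegative quadratic function attains its minimum. If $(v',z')$ is the displacement of $(v,z)$ from a minimizer, then
$$2\Psi(v,z)\ge\omega\|v'\|_w^2+\sigma\|z'\|^2+2\langle z',d\cdot v'\rangle, \tag{3.5}$$
where the right side is the Hessian form of $\Psi$. The updates show that $(\sigma,d)=(\sigma_{j-1},\,t^{j-1}-s_{j-1}\mathbf 1)$ before step 1 of iteration $j$, and $(\sigma,d)=(\sigma_j,\,t^{j-1}-s_j\mathbf 1)$ after it. By (3.3), $\sigma_j>0$ for $j\ge1$.

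*The update in step 1.* Let $(v',z')=(v-\check v,z-\check z)$, $u'=\mathbf 1\cdot v'$ and $\zeta=z^j-z$. By (3.1),
$$2\Phi_j=2\langle\sigma_{j-1}z'+\alpha_ju',\zeta\rangle+(\sigma_{j-1}+\sigma_j)\|\zeta\|^2\ge-\frac{\|\sigma_{j-1}z'+\alpha_ju'\|^2}{\sigma_{j-1}+\sigma_j}.$$
Put $\tau=\sigma_{j-1}/(\sigma_{j-1}+\sigma_j)\le\frac12$. By (2.1), Lemma 2.2(iii) and (3.3), we have $\|\alpha_ju'\|^2\le\frac13\omega\sigma_j\|v'\|_w^2$. Expanding the square and adding (3.5) gives
$$2(\Psi+\Phi_j)\ge\frac{2\omega}3\|v'\|_w^2+\frac{\sigma_{j-1}}2\|z'\|^2+2\langle z',d'\cdot v'\rangle,\qquad d'=t^{j-1}-(s_{j-1}+\tau\alpha_j)\mathbf 1. \tag{3.6}$$
The Fourier coefficient of $d'$ at $0$ has modulus $\tau a_j/\sqrt p$. Its other coefficients are those of $t^{j-1}$. By Lemma 2.2(ii)–(iii), condition (3.3) and $\tau^2\sigma_j\le\sigma_{j-1}$,
$$|d'|_*^2\le\Gamma\max\{a_{j-1}^2,\tau^2a_j^2\}\le\frac{\omega\sigma_{j-1}}3=\frac{2\omega}3\cdot\frac{\sigma_{j-1}}2 .$$
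By (2.1), the right side of (3.6) is therefore nonnegative.

*The update in step 4.* Now let $(v',z')=(v-\hat v,z-\hat z)$. Then
$$(z-q^j)+\lambda_j(A_lx^j-v_l)=z'-\lambda_jv_l' .$$
The inequality $\langle X,Y\rangle\le\|X+\lambda Y\|^2/(4\lambda)$ gives
$$2a_j\langle z-q^j,A_lx^j-v_l\rangle\le\frac{\sigma_j}2\|z'\|^2-a_j\langle z',v_l'\rangle+\frac{\|a_jv_l'\|^2}{2\sigma_j}.$$
By Lemma 2.2(iii) and (3.3), the last term is at most $\frac\omega6\|v'\|_w^2$. So twice the updated function is at least
$$\frac{5\omega}6\|v'\|_w^2+\frac{\sigma_j}2\|z'\|^2+2\langle z',d''\cdot v'\rangle,\qquad d''=\tfrac12(t^{j-1}+t^j)-s_j\mathbf 1 .$$
The coefficient of $d''$ at $0$ has modulus $a_j/(2\sqrt p)$. Lemma 2.2 gives $|d''|_*^2\le\Gamma a_j^2\le\omega\sigma_j/3\le\frac{5\omega}6\cdot\frac{\sigma_j}2$. Hence this expression is nonnegative as well. ∎

**Theorem 3.1.** *Assume (3.3) and (3.4), and let $v^*_l=A_lx_l^*$ after the renaming. For every stride and every $z$,*
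$$G(x_{ag})+\langle z,Ax_{ag}\rangle-h^*(z)-F(x^*)\le\frac{4p^2\Lambda+\omega\|v^*-v^0\|_w^2+\sigma_0\|z\|^2}{2J^2}. \tag{3.7}$$
*Moreover, $\mathbb E\|v^*-v^0\|_w^2\le WD^2$.*

*Proof.* Consider iteration $j$, and put $G_l=f_l+g_l$. Let $x_l$ and $x_{ag,l}$ be the values before step 3, and let $x_{ag,l}^+$ be the new average. We have $x^+_{ag,l}-x_{md}=\theta_j(x^j-x_l)$. Smoothness of $f_l$ and convexity of $f_l$ and $g_l$ give
$$\begin{aligned}&T_jG_l(x_{ag,l}^+)-T_{j-p}G_l(x_{ag,l})-a_jG_l(x_l^*)\\&\qquad\le a_j\big[\langle\nabla f_l(x_{md}),x^j-x_l^*\rangle+g_l(x^j)-g_l(x_l^*)\big]+\frac{L_la_j^2}{2T_j}\|x^j-x_l\|^2 .\end{aligned}$$
In the first sweep the term with $T_{j-p}=0$ is omitted. By the optimality condition of (3.2), the first term on the right is at most
$$-a_j\langle q^j,A_lx^j-v_l^*\rangle+2p^2L_l\big(\|x_l-x_l^*\|^2-\|x^j-x_l^*\|^2-\|x^j-x_l\|^2\big).$$
Since $a_j^2\le4p^2T_j$, the terms in $\|x^j-x_l\|^2$ can be dropped.

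Now sum over $j$. Each block has total weight $J^2$, and its output is the weighted average of its iterates. Hence
$$J^2\big[G(x_{ag})-G(x^*)+\langle z,Ax_{ag}-Ax^*\rangle\big]\le2p^2\Lambda+\sum_ja_j\langle z-q^j,A_lx^j-v_l^*\rangle .$$
By Lemma 3.1, the last sum is at most $\Psi_0(v^*,z)+\sum_j\Phi_j(Ax^*,z)$. Applying (3.4) proves (3.7). The last claim is Lemma 2.1(i), since $x^*$ and $x^0$ do not depend on the stride. ∎

Inequality (3.7) holds for all $z$ simultaneously. We may therefore choose $z$ as a function of the output before taking expectations.

**Remark 3.1 (cost).** Up to a constant,
$$\Psi=\tfrac\omega2\|v-v^0\|_w^2-\sum_l\langle P_l,v_l\rangle+\langle z,d\cdot v\rangle+\tfrac\sigma2\|z\|^2-\langle Q,z\rangle .$$
Let $C$ be the circulant matrix with eigenvalues $1/w_k$. A minimizer is given by
$$\big(\sigma-|d|_*^2/\omega\big)z=Q-d\cdot(v^0+CP/\omega),\qquad v_l=v_l^0+\big((CP)_l-(Cd)_lz\big)/\omega .$$
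Step 1 shifts all $P_l$ by one common vector, and step 4 adds $a_jq^j$ to a single $P_l$. Apart from running sums, an iteration needs only the current entries of $CP$ and $Cd$. These are running convolutions, which the FFT technique of [24] computes with $O(\log^2m)$ amortized operations. The extrapolation thus costs $O(\log^2m)$ operations on vectors of the size of $Ax$ per block update, and stores $O(m)$ such vectors. It does not exploit sparsity of $A$.

## 4 The Güler-type accelerated cyclic PGM

Let $h$ have an $L$-Lipschitz gradient, with $L>0$. In step 1 we evaluate one gradient:
$$u^j=\frac{s_{j-1}}{s_j}\Big(u^{j-1}+\frac{\check z-z^{j-1}}L\Big)+\frac{\alpha_j}{s_j}\check u,\qquad z^j=\nabla h(u^j). \tag{4.1}$$
Then $y^j$ is defined by (3.1). Since $s_0=0$, the values $u^0$ and $z^0$ are irrelevant.

**Theorem 4.1.** *Run Algorithm 1 with (4.1), $\sigma_0=0$, $\mu=1/L$ and $\omega=12\Gamma Lp^2$. Then*
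$$\mathbb E\,F(x_{ag})-F(x^*)\le\frac{2\Lambda+6\chi LD^2}{(N-1)^2}.$$
*For a uniformly random stride and the weights of Lemma 2.1(ii),*
$$\mathbb E\,F(x_{ag})-F(x^*)\le\frac{2\Lambda+12(3+\ln m)^2LD^2}{(N-1)^2}. \tag{4.2}$$

*Proof.* Condition (3.3) follows from Lemma 2.2(i). To verify (3.4), fix $u$ and $z$. Put $\varphi=h-\langle z,\cdot\rangle$ and $\zeta_j=z^j-z=\nabla\varphi(u^j)$. Equations (3.1) and (4.1) give
$$s_ju^j-s_{j-1}u^{j-1}=\alpha_jy^j+\frac{s_{j-1}}L(\zeta_j-\zeta_{j-1}).$$
By convexity and smoothness [3, Theorem 2.1.5],
$$\varphi(u^j)-\varphi(u)\le\langle\zeta_j,u^j-u\rangle,\qquad \varphi(u^j)-\varphi(u^{j-1})\le\langle\zeta_j,u^j-u^{j-1}\rangle-\frac{\|\zeta_j-\zeta_{j-1}\|^2}{2L}.$$
Add these with weights $\alpha_j$ and $s_{j-1}$, omitting the second for $j=1$. This yields
$$s_j\varphi(u^j)-s_{j-1}\varphi(u^{j-1})-\alpha_j\varphi(u)\le\alpha_j\langle\zeta_j,y^j-u\rangle+\frac{s_{j-1}}{2L}\big(\|\zeta_j\|^2-\|\zeta_{j-1}\|^2\big).$$
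With $E_j=s_j\big(\varphi(u^j)-\|\zeta_j\|^2/(2L)\big)$ and $E_0=0$, this reads
$$\Phi_j(u,z)\le\alpha_j\varphi(u)+E_{j-1}-E_j.$$
Finally, $E_n\ge J^2\varphi(u^n-\zeta_n/L)\ge-J^2h^*(z)$. Summing over $j$ proves (3.4).

Take $z=\nabla h(Ax_{ag})$ in (3.7), so that its left side is $F(x_{ag})-F(x^*)$. Then take expectations and use $J>(N-1)p$. ∎

**Remark 4.1.** By Markov's inequality, on every instance at least half of the $p-1$ strides give an error at most twice the bound (4.2). The bound also holds if the $p$ blocks are shuffled once by a uniformly random permutation, because composing such a permutation with an independent stride leaves it uniform. The same comments apply to Theorem 5.1 whenever the error is nonnegative.

**Remark 4.2.** Duality gives an incremental method for $\min_y\frac1m\sum_i\phi_i(y)+\psi(y)$, where the $\phi_i$ are convex and $M$-Lipschitz and $\psi$ is closed and $\nu$-strongly convex. Take $f_i=0$, $g_i=\phi_i^*/m$, $A_i=-I/m$, $h=\psi^*$ and $x^0=0$. A block update is then a proximal step on $\phi_i$, and $D^2\le M^2/m$. The point $y=\nabla\psi^*(Ax_{ag})$ satisfies $\frac\nu2\|y-y^*\|^2\le F(x_{ag})-F(x^*)$. So $N$ passes through the data in one fixed order give
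$$\mathbb E\|y-y^*\|^2=O\Big(\frac{M^2\log^2m}{\nu^2mN^2}\Big).$$

## 5 The Güler-type accelerated cyclic L-ADMM

For a general $h$ we take $\mu=0$ and $\sigma_0>0$, and use
$$y^j=\arg\min_y\Big\{h(y)-\langle\check z,y\rangle+\frac{\alpha_j}{2\sigma_0}\|y-\check u\|^2\Big\},\qquad z^j=\check z+\frac{\alpha_j}{\sigma_0}(\check u-y^j). \tag{5.1}$$
For problem (1.2) we have $y^j=b$, so (5.1) is a multiplier update.

**Theorem 5.1.** *Let $\gamma>0$. Apply Algorithm 1 to (1.2) with (5.1) and*
$$\mu=0,\qquad\sigma_0=\frac{2pJ\sqrt{3\chi}}\gamma,\qquad\omega=\frac{2pJ\gamma\sqrt{3\chi}}W .$$
*Then for every $\rho>0$,*
$$\mathbb E\,\mathcal E_\rho(x_{ag})\le\varepsilon_N:=\frac{2\Lambda}{(N-1)^2}+\frac{\sqrt{3\chi}}{N-1}\Big(\gamma D^2+\frac{\rho^2}\gamma\Big). \tag{5.2}$$
*If (1.2) has a Lagrange multiplier of norm at most $\rho/2$, then*
$$\mathbb E|G(x_{ag})-G(x^*)|\le\varepsilon_N,\qquad \mathbb E\|Ax_{ag}-b\|\le2\varepsilon_N/\rho .$$
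*For a uniformly random stride, the weights of Lemma 2.1(ii) and $\gamma=\rho/D$,*
$$\varepsilon_N\le\frac{2\Lambda}{(N-1)^2}+\frac{5(3+\ln m)\rho D}{N-1}.$$

*Proof.* We have $\omega\sigma_0=12\Gamma p^2J^2\ge3\Gamma a_j^2$, which is (3.3). Since $z^j\in\partial h(y^j)$,
$$h(u)\ge h(y^j)+\langle z^j,u-y^j\rangle,\qquad h^*(z)\ge\langle z,y^j\rangle-h(y^j).$$
Adding these gives $\Phi_j(u,z)\le\alpha_j\big(h(u)+h^*(z)-\langle z,u\rangle\big)$, and (3.4) follows.

For (1.2), $h^*(z)=\langle z,b\rangle$. Maximizing the left side of (3.7) over $\|z\|\le\rho$ gives $\mathcal E_\rho(x_{ag})$. Taking expectations proves (5.2).

Under the multiplier assumption, $G(x)-G(x^*)\ge-\frac\rho2\|Ax-b\|$ for all $x$. Hence $\mathcal E_\rho(x)$ bounds both $\frac\rho2\|Ax-b\|$ and $|G(x)-G(x^*)|$. The last claim follows from Lemma 2.1(ii) and $2\sqrt6<5$. ∎

**Remark 5.1.** The bound has the same form $O(1/N^2)+O(1/N)$ as the two-block bound of [1]. Passing to $m$ blocks in Gauss–Seidel order costs only $\log m$, and only in the second term. Any upper bound on $D$ can replace $D$. For a $\rho$-Lipschitz $h$, the same proof gives $\mathbb E\,F(x_{ag})-F(x^*)\le\varepsilon_N$.

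## 6 Lower bounds

In this section a *method* knows $A_i$, $f_i$, $h$ and $x^0$. It accesses the $g_i$ through $Nm$ block updates. Each update minimizes
$$g_i(\xi)+\langle c_0,\xi\rangle+\lambda\|A_i\xi\|^2+\eta\|\xi\|^2$$
for a block $i$, a vector $c_0$ and numbers $\lambda,\eta\ge0$, not both zero, chosen by the method. The method may be adaptive and randomized, and its output $\bar x$ is arbitrary.

We call it a *$K$-order method* if its sequence of blocks always belongs to a list of $K$ sequences that depends only on the known data. These sequences need not be cyclic. Algorithm 1 with $K$ strides is a $K$-order method.

The hard instances are feasibility problems. They have $A_i=I$, $f_i=0$ and $x^0=0$, and $g_i$ is the indicator of a compact convex set $C_i\ni0$. A block update is thus a projection onto $C_i$. We call such an instance *admissible* if some $x^*\in\prod_iC_i$ satisfies $\sum_ix_i^*=b$ and $\sum_i\|x_i^*\|^2\le D^2$. Put $\operatorname{Res}=\|\sum_i\bar x_i-b\|$ if $\bar x\in\prod_iC_i$, and $\operatorname{Res}=\infty$ otherwise.

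**Theorem 6.1.** *Let $m\ge2$, $N,K\ge1$ and $D>0$. In sufficiently high dimension the following hold.*

(i) *For every $K$-order method, there is an admissible instance on which $\operatorname{Res}\ge\sqrt{m/K}\,D/(14N)$ with probability at least $1/2$.*

(ii) *For every method, there is an admissible instance on which $\operatorname{Res}\ge D/(44N)$ with probability at least $1/2$.*

(iii) *For every deterministic method, there is an admissible instance on which $\operatorname{Res}\ge\sqrt m\,D/(14N)$.*

*Proof.* **The instances.** The length $\ell\ge3$, the number of chains $\kappa$ and the scale $B>0$ are specified below. Choose $c>0$ so small that
$$\frac{B-m(\ell+2)c}{\sqrt{\ell-1}}\ge\frac B{\sqrt\ell}.$$
Fix a unit vector $e_0\in\mathbb R^{n_0}$, and put $b=Be_0$.

A *chain* consists of vectors $e_1,\dots,e_\ell$ and nonempty sets $S_1,\dots,S_\ell\subseteq\{1,\dots,m\}$ with $S_{\ell-1}\cap S_\ell=\emptyset$. With $u_k=e_0+\dots+e_k$, it imposes the constraints
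$$\langle u_k,x_i\rangle\le kc\qquad(1\le k\le\ell,\ i\notin S_k). \tag{6.1}$$
The vectors of all $\kappa$ chains together form a uniformly random orthonormal family in $e_0^\perp$. Let $C_i$ be the ball of radius $D$ about $0$, intersected with the constraints of all chains on block $i$.

For a chain, let $\pi_k\in\mathbb R^m$ be the uniform distribution on $S_k$, and let $\pi_0$ be uniform on all blocks. Define
$$x_i^*=\frac Bm e_0+B\sum_{\text{chains}}\ \sum_{k=1}^\ell(\pi_{k,i}-\pi_{k-1,i})e_k .$$
Then $\sum_ix_i^*=b$. Also $\langle u_k,x_i^*\rangle=B\pi_{k,i}$, which is zero for $i\notin S_k$. Since $\|\pi_k-\pi_{k-1}\|^2\le\|\pi_k\|^2+\|\pi_{k-1}\|^2$, the instance is admissible provided that
$$B^2\Big(\frac1m+\frac{2\kappa\ell}{\min|S_k|}\Big)\le D^2. \tag{6.2}$$

**Simulations.** Fix one chain. In a *simulation* we run the method and assign to each update a level $k\le\ell-2$. The levels never decrease, and the block being updated is not in $S_k$. We answer with the projection onto the set obtained from $C_i$ by deleting this chain's constraints of index greater than $k$. A simulation may be aborted. In all three cases below, it does not use $e_{k'}$ before reaching level $k'$.

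Call a simulation *faithful* if both of the following hold.

- Every answer $x$ at level $k$ satisfies $|\langle x,e_{k'}\rangle|\le c$ for all $k'>k$.
- Every output block of norm at most $D$ satisfies this inequality for $k'=\ell-1$ and $k'=\ell$.

Condition on the randomness of the method, on the other chains, on $e_1,\dots,e_{k'-1}$, and on any sets $S_k$ drawn in advance. This determines all vectors to be tested against $e_{k'}$, and they have norm at most $D$. The vector $e_{k'}$ is uniform on the unit sphere of a subspace of dimension at least $n_0-\kappa\ell$. By Markov's inequality and a union bound, the simulation is unfaithful with probability at most
$$\frac{(N+1)m\ell D^2}{c^2(n_0-\kappa\ell)}.$$
We take $n_0$ large enough to make this at most $1/(4\kappa)$.

In a faithful simulation, an answer $x$ at level $k$ satisfies $\langle u_{k'},x\rangle\le kc+(k'-k)c=k'c$ for all $k'>k$. It therefore lies in $C_i$ and equals the true projection. So a faithful simulation agrees with the true run until it ends or is aborted.

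Suppose that it is not aborted and that $\bar x\in\prod_iC_i$. Every block is outside $S_{\ell-1}$ or outside $S_\ell$. Hence (6.1) and faithfulness give $\langle u_{\ell-2},\bar x_i\rangle\le(\ell+2)c$ for all $i$. Since $\langle u_{\ell-2},b\rangle=B$ and $\|u_{\ell-2}\|=\sqrt{\ell-1}$, we obtain
$$\operatorname{Res}\ge B/\sqrt\ell. \tag{6.3}$$

**Proof of (i).** Take $\kappa=K$, $\ell=3N+2$ and $B=D\sqrt{m/(7K\ell)}$. We use one chain for each sequence in the list. Cut the sequence into $3N$ consecutive segments, possibly empty, of length at most $\lfloor m/2\rfloor$. For $k\le3N$, let $S_k$ consist of the blocks absent from segment $k$. Let $S_{\ell-1}$ and $S_\ell$ partition the blocks as evenly as possible. All these sets have at least $m/3$ elements, so (6.2) holds.

In the simulation for this chain, the level is the index of the current segment. We abort if the method departs from the chain's sequence. With probability at least $3/4$, all $K$ simulations are faithful. The true run follows one of the sequences, so the corresponding simulation is not aborted. Then (6.3) gives
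$$\operatorname{Res}\ge\frac{D\sqrt{m/(7K)}}{3N+2}\ge\frac{\sqrt{m/K}\,D}{14N}.$$
By averaging, this holds with probability at least $3/4$ on some fixed instance.

**Proof of (iii).** Use the same parameters with $K=1$, but define $S_k$ during the simulation, as the set of blocks not updated in segment $k$. This is consistent, because an answer in segment $k$ uses only $S_1,\dots,S_{k-1}$ and the fact that the current block is outside $S_k$. Any faithful outcome gives the required instance.

**Proof of (ii).** Take $\kappa=1$, $\ell=16N+9$, $B=D/\sqrt{3\ell}$ and $S_k=\{\iota_k\}$. Here $\iota_1$ is uniform, and $\iota_{k+1}$ is uniform among the blocks other than $\iota_k$. These indices are independent of the vectors. Condition (6.2) holds.

Start at level $1$. When the method selects block $\iota_k$ at level $k$, raise the level to $k+1$ before answering. Abort on reaching level $\ell-1$.

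Call an entered level *slow* if it is not left within the next $\lfloor(m-1)/2\rfloor$ updates. On entering level $k$, the index $\iota_k$ is conditionally uniform on at least $m-1$ blocks. The answers do not depend on it until it is selected. So an entered level is slow with conditional probability at least $1/2$.

Every slow level, except possibly the last, uses at least $m/2$ updates. There are thus at most $2N+1$ slow levels, and the expected number of entered levels is at most $4N+2$. The probability of aborting is at most $(4N+2)/(\ell-1)=1/4$.

With probability at least $1/2$, the simulation is faithful and is not aborted. Then (6.3) gives $\operatorname{Res}\ge D/(\sqrt3\,\ell)\ge D/(44N)$. Averaging again yields a fixed instance. ∎

We can now state the optimal rates. Consider problems with $f_i=0$ and $\sum_i\|A_i(x_i^0-x_i^*)\|^2\le D^2$. Let $V_K^{\rm con}$ be the infimum, over $K$-order methods, of the worst-case expected error $\mathcal E_\rho$ on problems (1.2) with a multiplier of norm at most $\rho$. Let $V_K^{\rm sm}$ be the corresponding value for the objective error on (1.1) with $L$-smooth $h$. The dimensions are unrestricted.

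**Corollary 6.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $m,N\ge2$ and $K\ge1$, with $\bar K=\min\{K,m\}$,*
$$c_1\sqrt{\frac m{\bar K}}\,\frac{\rho D}N\le V_K^{\rm con}\le c_2(1+\ln\bar K)\sqrt{\frac m{\bar K}}\,\frac{\rho D}N,$$
$$c_1\frac m{\bar K}\,\frac{LD^2}{N^2}\le V_K^{\rm sm}\le c_2(1+\ln\bar K)^2\,\frac m{\bar K}\,\frac{LD^2}{N^2}.$$
*If $K\le m^{1-\delta}$ with $0<\delta<1$, the factor $1+\ln\bar K$ can be replaced by $\delta^{-3/2}$. Algorithm 1 achieves the upper bounds. The lower bounds with $\bar K=m$ hold for all randomized methods.*

*Proof.* The upper bounds follow from Theorems 4.1 and 5.1 and Lemma 2.1, using $\min\{\bar K,p-1\}\ge\bar K/2$ strides.

On an admissible instance of (1.2), zero is a multiplier and $\mathcal E_\rho=\rho\operatorname{Res}$. With $h=\frac L2\|\cdot-b\|^2$, the objective error is $\frac L2\operatorname{Res}^2$. Apply Theorem 6.1(i) if $K<m$, and Theorem 6.1(ii) otherwise. ∎

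**Remark 6.1.** If $\beta\le\log_2m$ random bits determine the order, then $K\le 2^\beta$. So each bit reduces the required number of sweeps by $\sqrt2$, up to an overall factor $O(1+\beta)$.

A method that uses $\beta$ bits and also adapts its order to the answers need not be a $2^\beta$-order method. For such a method, fixing the bits and applying Theorem 6.1(iii) gives expected error at least $2^{-\beta}\sqrt m\,\rho D/(14N)$. Hence every method needs $\Omega(\log m)$ random bits to attain the expected error $O(\log m\cdot\rho D/N)$.

## 7 Conclusion

For linearly coupled blocks, a single random choice of cyclic order provides the advantage of randomized over deterministic methods, up to a logarithmic factor. The scheme keeps the usual block subproblems and changes the Güler-type extrapolation, which is now computed in a circulant metric. Together with the lower bounds, this determines the optimal complexity as a function of the number $K$ of available orders, up to constants for $K\le m^{1-\delta}$ and up to a logarithm in general.

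The numerical constants have not been optimized, and the method has not been tested numerically. Two questions remain open: whether one fixed cyclic order can avoid the factor $\log m$, and whether the results extend to a general smooth coupling function accessed only through block gradients.
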